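# Near-Optimal Clock Synchronization with Polylogarithmically Many Broadcasts per Node: Precomputed Algorithms and Lower Bounds for the Linearized Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tree protocols synchronize a network of $M$ nodes in one pass, but can miss the Cramér–Rao bound (CRB) by a factor proportional to $M$. Iterative methods such as belief propagation (BP) aim at the CRB, but in general reach it only in the limit. We show that on every connected static network, polylogarithmically many transmissions per node suffice to come close to the CRB. We use the linearized Gaussian model of two-way time-stamp exchange and allow a data-independent set-up, whose cost is not counted. A parameter $\kappa\ge1$ measures the mismatch between the time-stamp timetables of the links, and equals 1 when they coincide. Using weighted averaging alone, $O(\epsilon^{-1}\log^3M\log(M/\epsilon))$ floods bring every node within a factor $(1+\epsilon)\kappa$ of its own CRB. Using signed corrections, $O(\sqrt\kappa\log^4M\log(\kappa M/\epsilon))$ broadcasts per node bring the joint covariance of all estimates within a factor $1+\epsilon$ of the CRB matrix. Conversely, reaching a constant factor of the CRB can require $\Omega(\sqrt{\log M/\log\log M})$ floods, and can take synchronous BP $\Omega(M^2)$ iterations.

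**Keywords:** Clock synchronization, wireless sensor network, Cramér–Rao bound, flooding, effective resistance.

## I. Introduction

The clocks of a wireless sensor network drift, so synchronization must be repeated throughout the life of the network. Each repetition uses radio energy. A synchronization algorithm is therefore judged both by its error and by the number of transmissions it asks of each node.

Two families of network-wide algorithms lie at opposite ends of this trade-off. Protocols such as TPSN [2] pass the reference time outward once. They are cheap, but they waste most of the measurements. On a complete graph with equal links, the first node to be synchronized has $M/2$ times the optimal variance.

The second family uses all the measurements. The optimal variance is an effective resistance [3], [5], and it can be approached by repeated local averaging [4], [5] or by BP [6]. Du and Wu [1] extended BP to joint skew and offset estimation with asynchronous updates, with the aim of attaining the CRB on any topology in a scalable way. Later work gives a spectral convergence criterion for vector BP [7], an analysis of min-sum on Laplacian systems [8], and a hierarchical acceleration of BP [9]. These results leave open how much communication the CRB actually requires.

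The closest general results are the distributed Laplacian solvers of [10], [11], which build on the minor sparsifiers of [15]. They count communication rounds and include their set-up, with an overhead of $M^{o(1)}$. We instead count the transmissions of the busiest node in one resynchronization, and we exclude a set-up that depends only on the topology and the link statistics. To our knowledge, no polylogarithmic bound valid for all networks has been given for this cost.

The contributions, all for the linearized model of Section II, are as follows.

1) Polylogarithmically many floods, in which nodes only take weighted averages, bring all nodes simultaneously within a factor $(1+\epsilon)\kappa$ of their CRBs (Theorem 1). The number of floods does not depend on the link variances.

2) A randomized variant needs only local coin tosses and scalar potentials for its set-up. For $\kappa=1$, its excess mean-square error (MSE) at each node is a prescribed fraction of the largest CRB in the network (Theorem 2).

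3) With signed corrections, the whole CRB matrix is attained within a factor $1+\epsilon$, at a cost that is polylogarithmic for bounded $\kappa$ (Theorem 3). This covers the relative error of every pair of nodes.

4) No bounded number of floods attains a constant factor on all networks (Theorem 4), and synchronous BP can need $\Omega(M^2)$ iterations to do so (Theorem 5).

The electrical network facts that we use are classical [16], and the partition argument in Lemma 3 goes back to Lovász [17]. For Theorem 3 we borrow the elimination of diagonally dominant sets [12], random-walk sampling of Schur complements [13], [14], and the idea of promoting congested nodes to terminals [10]. The new ingredients are the flooding construction and a hierarchy whose walks all run in the original network, so that congestion adds across levels instead of multiplying.

Section II gives the model and Section III the algorithms. Section IV analyzes their accuracy and cost. Section V proves the lower bounds, and Section VI concludes.

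*Notations:* $X\preceq Y$ means that $Y-X$ is positive semidefinite. We write $\|b\|_G^2=b^TGb$, and $\mathbf 1_u$ for the indicator vector of node $u$. Throughout, $M\ge2$, $\ell=\lceil\log_2M\rceil$ and $0<\epsilon\le1$. Constants in $O(\cdot)$ are absolute.

## II. System Model

Consider a connected graph with nodes $\mathcal V=\{1,\dots,M\}$ and links $\mathcal E$. Node $i$ has clock $\alpha_it+\theta_i$. Put
$$x_i=[1/\alpha_i-1,\ \theta_i/\alpha_i]^T .$$
Node 1 is the reference, so $x_1=0$.

Each link $\{i,j\}$ performs $N\ge2$ two-way exchanges at distinct scheduled times $t_{ij,n}$. Let $a_i$ and $a_j$ be the sums of the two time-stamps taken by the two nodes in one exchange. The observation equation of [1] reads
$$a_j-a_i=[a_i,-2]\,x_i-[a_j,-2]\,x_j+z,\qquad z\sim\mathcal N(0,\sigma_{ij}^2).$$
We linearize it by replacing $a_i$ and $a_j$ on the right by $2t_{ij,n}$. This neglects products of a skew deviation and a timing deviation. Least squares on each link then gives the sufficient statistic
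$$y_{ij}=-y_{ji}=x_i-x_j+n_{ij},\qquad n_{ij}\sim\mathcal N(0,W_{ij}^{-1}),\tag{1}$$
where $W_{ij}=4\sigma_{ij}^{-2}\sum_n[t_{ij,n},-1]^T[t_{ij,n},-1]$. The noises of different links are independent, and both ends of a link know $y_{ij}$. All our results concern model (1).

The information matrix $J$ is defined by
$$x^TJx=\sum_{\{i,j\}\in\mathcal E}(x_i-x_j)^TW_{ij}(x_i-x_j).$$
The CRB matrix is $J^{-1}$, and $\mathrm{CRB}_i$ denotes its $i$th diagonal block.

Choose a positive definite $W$, numbers $w_{ij}>0$ and $\kappa\ge1$ such that
$$w_{ij}W\preceq W_{ij}\preceq\kappa\,w_{ij}W\quad\text{on every link.}\tag{2}$$
If all links follow the same timetable, then $\kappa=1$ whatever their variances. If they take turns within each of $N$ periodic frames, then $\kappa=1+O(1/N)$. After a common change of coordinates we take $W=I$.

**Cost.** In one *broadcast*, a node sends one vector of $\mathbb R^2$ to its neighbors. This vector is a linear function of the node's link measurements and of broadcasts it has received. The coefficients are fixed in a set-up that may depend on the graph and the $W_{ij}$, but not on the $y_{ij}$.

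Each broadcast depends on a fixed list of earlier ones and is sent when that list is complete. The output is therefore unaffected by delays and reordering, provided that lost packets are eventually delivered. Retransmissions and the time-stamp exchanges are not counted.

**The scalar network.** Regard the $w_{ij}$ as conductances. For a nonempty set $B$, delete the rows and columns of $B$ from the graph Laplacian, invert, and pad with zeros. Call the result $G_B$. Put $G=G_{\{1\}}$ and $R_i=G(i,i)$, and let $L$ be the inverse of $G$ on $\mathcal V\setminus\{1\}$. By (2),
$$L\otimes I\preceq J\preceq\kappa L\otimes I,\qquad R_iI\preceq\kappa\,\mathrm{CRB}_i.\tag{3}$$

A *flow* is an antisymmetric function $f(i,j)$ on the links. Define
$$\operatorname{div}f(i)=\sum_jf(i,j),\qquad\|f\|^2=\sum_{\{i,j\}\in\mathcal E}\frac{f(i,j)^2}{w_{ij}},\qquad\nabla\phi(i,j)=w_{ij}(\phi_i-\phi_j).$$
In the corresponding inner product, $\langle f,\nabla\phi\rangle=\sum_i\phi_i\operatorname{div}f(i)$. A *unit flow from $u$ to $B$* has divergence $\mathbf 1_u$ outside $B$. The electrical unit flow is $g_u^B=\nabla G_B(\cdot,u)$.

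The *random walk* moves from $i$ to $j$ with probability proportional to $w_{ij}$. Let $h_u^B$ be the law of the first node of $B$ that it visits from $u$, with $h_u^B=\mathbf 1_u$ for $u\in B$. We use four standard facts [16].

**F1.** $G_B(u,v)=\Pr_u(\text{visit }v\text{ before }B)\,G_B(v,v)$, and $G_B(v,v)$ does not increase when $B$ grows.

**F2.** Every unit flow $f$ from $u$ to $B$ satisfies $\|f\|^2=G_B(u,u)+\|f-g_u^B\|^2$.

**F3.** If $1\in B$, block inversion gives $\|b\|_G^2=b^TG_Bb+\|\sum_ub(u)h_u^B\|_G^2$.

**F4.** The Schur complement of the Laplacian onto a set $U$ is the Laplacian of a *reduced network* with conductances $c_{uv}\ge0$. Put $d_u=\sum_{v\ne u}c_{uv}$. The first node of $U\setminus\{u\}$ visited from $u\in U$ is $v$ with probability $c_{uv}/d_u$. For $B\subseteq U$, both networks have the same $G_B$ on $U$. The reduced energy of a function on $U$ is the least energy $\|\nabla\phi\|^2$ of its extensions to $\mathcal V$.

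## III. Asynchronous Distributed Estimation

### A. Flooding Framework

In a *flood*, some of the non-reference nodes act once each, in a prescribed order. Node $i$ forms a new estimate and broadcasts it. The new estimate is a convex combination of earlier estimates of $i$ and of terms $\hat x_j+y_{ij}$, where $\hat x_j$ is any estimate already broadcast by a neighbor $j$. The reference has $\hat x_1=0$.

A *$K$-flood algorithm* runs $K$ floods in succession, with orders and weights fixed in the set-up. Each node outputs one designated estimate. A tree protocol is a single flood.

For a flow $f$, put $y(f)=\sum_{\{i,j\}\in\mathcal E}f(i,j)y_{ij}$. By induction, every estimate of node $i$ equals $y(f)$ for a unit flow $f$ from $i$ to node 1. It is therefore unbiased, and
$$\operatorname{Cov}y(f)\preceq\|f\|^2I,\quad\text{with equality if }\kappa=1.\tag{4}$$

### B. Layered Electrical Floods

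Suppose that the nodes of $B$ hold estimates and that $A$ is disjoint from $B$. The *electrical flood from $B$ to $A$* uses the potential
$$\phi=\sum_{u\in A}G_B(\cdot,u).$$
A node outside $B$ takes part if it has a neighbor of strictly lower potential. In order of increasing potential, these nodes compute
$$\hat x_i=\frac{\sum_{j:\phi_j<\phi_i}w_{ij}(\phi_i-\phi_j)(\hat x_j+y_{ij})}{\sum_{j:\phi_j<\phi_i}w_{ij}(\phi_i-\phi_j)}.\tag{5}$$
At $i\notin B$, the outflow of $\nabla\phi$ equals its inflow, plus one if $i\in A$. Hence all nodes of $A$ take part, and every $j$ in (5) either takes part or lies in $B$. The nodes of $A$ keep their results. The other participants serve only as relays.

A *layered algorithm* has sets $B_0\subseteq B_1\subseteq\dots\subseteq B_H$, where the nodes of $B_0$ already hold estimates. Each layer $D_k=B_k\setminus B_{k-1}$ is divided into $m$ color classes. For $k=1,\dots,H$, one electrical flood is run from $B_{k-1}$ to each color class of $D_k$. This takes at most $mH$ floods.

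### C. Residual Correction

The second algorithm also uses subtraction. Its set-up supplies:

- sets $C_0=\mathcal V\setminus\{1\},C_1,\dots,C_H=\emptyset$ of non-reference nodes, which need not be nested;
- for each $u\in A_k:=C_k\setminus C_{k+1}$, a number $d_{k,u}>0$ and $s$ paths from $u$ to $C_{k+1}\cup\{1\}$.

Let $\tilde h_{k,u}$ be the empirical law of the endpoints of these $s$ paths.

Given values $b_0=b$ on $C_0$, a forward pass computes
$$b_{k+1}=\sum_{u\in C_k\setminus A_k}b_k(u)\mathbf 1_u+\sum_{u\in A_k}b_k(u)\tilde h_{k,u},\tag{6}$$
and discards the entry at node 1. To do this, $u$ sends $b_k(u)/s$ along each of its paths, and the endpoints add what they receive.

A backward pass starts from $z_H=0$ and uses the same paths in reverse:
$$z_k(u)=\begin{cases}z_{k+1}(u),&u\in C_k\setminus A_k,\\ b_k(u)/d_{k,u}+\tilde h_{k,u}^Tz_{k+1},&u\in A_k.\end{cases}\tag{7}$$
The transfer in (7) is the transpose of that in (6). Thus $z_0=Zb$ for the symmetric matrix $Z$ with
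$$b^TZb=\sum_k\sum_{u\in A_k}\frac{b_k(u)^2}{d_{k,u}}.\tag{8}$$

The algorithm begins with one flood along a maximum-weight spanning tree. It then runs the Chebyshev iteration [19] for the normal equations of (1), with preconditioner $Z\otimes I$. The residual at node $i$ is $\sum_jW_{ij}(y_{ij}-\hat x_i+\hat x_j)$. Each iteration therefore needs one broadcast per node and one execution of (6)–(7), applied to both coordinates together.

## IV. Accuracy and Communication Analysis

The optimal estimates of different nodes use different flows. The first lemma shows that one flood can serve many nodes, and bounds the loss that they cause each other.

**Lemma 1.** In the electrical flood from $B$ to $A$, each $u\in A$ obtains
$$\hat x_u=y(f_u)+\sum_{b\in B}\pi_u(b)\hat x_b,$$
where $\pi_u$ is a probability vector on $B$ and $\operatorname{div}f_u=\mathbf 1_u-\pi_u$. Moreover,
$$\|f_u-g_u^B\|^2\le\iota_u:=\sum_{v\in A\setminus\{u\}}G_B(u,v).\tag{9}$$

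*Proof:* Start a particle at $u$ and move it downhill, with the weights in (5), until it reaches $B$. On a link oriented downhill, let $f_u$ be the probability that the particle uses it. Let $\pi_u$ be the law of the endpoint. Expanding (5) gives the representation.

Now start one particle at each node of $A$. Induction in order of decreasing potential shows that the expected number passing through a node outside $B$ equals the outflow of $\nabla\phi$ there. Hence $\sum_{u\in A}f_u=\nabla\phi$, and so $0\le f_u\le\nabla\phi$ on every downhill link. It follows that
$$\|f_u\|^2\le\langle f_u,\nabla\phi\rangle=\phi_u=G_B(u,u)+\iota_u .$$
Fact F2 gives (9). ∎

Next consider a layered algorithm and a node $v\in B_H\setminus B_0$. For $u\in D_k$, let $f_u$, $\pi_u$ and $\iota_u$ refer to the flood that serves $u$. Define probability vectors $\mu_k$ on $B_k$ by
$$\mu_H=\mathbf 1_v,\qquad\mu_{k-1}=\mu_k-\sum_{u\in D_k}\mu_k(u)(\mathbf 1_u-\pi_u).$$

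**Lemma 2.** Node $v$ obtains $\hat x_v=y(F_v)+\sum_{b\in B_0}\mu_0(b)\hat x_b$, where $F_v$ is a unit flow from $v$ to $B_0$ and
$$\|F_v\|^2\le G_{B_0}(v,v)+\Big(\sum_{k=1}^H\sum_{u\in D_k}\mu_k(u)\sqrt{\iota_u}\Big)^2.\tag{10}$$

*Proof:* Repeated substitution of Lemma 1 gives the representation with $F_v=\sum_k\sum_{u\in D_k}\mu_k(u)f_u$. Its divergence telescopes to $\mathbf 1_v-\mu_0$.

Let $\Pi$ be the orthogonal projection onto the flows that have zero divergence outside $B_0$. It annihilates the gradient of every function that vanishes on $B_0$. Hence $\Pi g_u^{B_{k-1}}=0$ for all $k$ and $u$, and
$$F_v-g_v^{B_0}=\Pi F_v=\sum_k\sum_{u\in D_k}\mu_k(u)\,\Pi\big(f_u-g_u^{B_{k-1}}\big).$$
The triangle inequality, (9) and F2 give (10). ∎

It remains to choose few layers in which every $\iota_u$ is small. Call $A$ *sparse relative to* a disjoint set $B$ if, from each $u\in A$, the walk reaches $A\setminus\{u\}$ before $B$ with probability at most $1/2$. This property persists when $A$ shrinks or $B$ grows.

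**Lemma 3.** Let $B$ be nonempty and let $C$ be disjoint from $B$.

Property i): Some $A\subseteq C$ with $|A|\ge|C|/2$ is sparse relative to $B\cup(C\setminus A)$.

Property ii): Suppose that $G_B(u,u)\le r$ for all $u\in C$. For every integer $m\ge1$ there is a layered algorithm with $B_0=B$, $B_\ell=B\cup C$ and at most $m\ell$ floods such that
$$\|F_v\|^2\le G_B(v,v)+\ell^2r/m\qquad\text{for all }v\in C.$$

*Proof:* Reduce the network to $B\cup C$, and split $C$ into two parts with maximum conductance between them. No node has more than $d_u/2$ of its conductance inside its own part, since moving it would increase the cut. By F4, the larger part satisfies property i).

For property ii), start from $B_\ell=B\cup C$. Use property i) to remove a layer $D_k$ that is sparse relative to $B_{k-1}=B_k\setminus D_k$ and contains at least half of $B_k\setminus B$. Since $|C|<2^\ell$, we end with $B_0=B$.

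By sparsity and the Markov property, a walk from $u\in D_k$ visits at least $j$ other nodes of $D_k$ before $B_{k-1}$ with probability at most $2^{-j}$. The expected number of such nodes is at most one. By F1,
$$\sum_{v\in D_k\setminus\{u\}}G_{B_{k-1}}(u,v)\le r.$$
Color $D_k$ with $m$ colors so as to minimize the sum of $G_{B_{k-1}}(u,v)$ over pairs of equal color. No node can lower this sum by changing its color, so $\iota_u\le r/m$. Now apply (10). ∎

With $B=\{1\}$, Lemma 3 already controls the excess error in terms of the largest $R_i$. The first theorem compares each node with its own bound.

**Theorem 1.** On every connected network there is a $K$-flood algorithm with
$$K=O\big(\epsilon^{-1}\log^3M\,\log(M/\epsilon)\big)$$
whose estimates are unbiased and satisfy
$$\operatorname{Cov}\hat x_i\preceq(1+\epsilon)R_iI\preceq(1+\epsilon)\kappa\,\mathrm{CRB}_i\qquad\text{for all }i\ne1.$$

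*Proof:* The electrical flow $g$ from a node $v$ to node 1 is acyclic. It is thus a convex combination of at most $|\mathcal E|$ downhill paths. We draw two consequences.

First, one of these paths has weight at least $1/|\mathcal E|$. The potential drops by $R_v$ along it, so its total resistance is at most $|\mathcal E|R_v\le M^2R_v/2$. Let the first flood follow a shortest-path tree for the lengths $1/w_{ij}$. It gives every node $v$ a *rough estimate* whose flow has squared norm at most $M^2R_v/2$.

Second, let $p$ be the total weight of the paths through a node $u$. Their final segments form a flow of value $p$ from $u$ to node 1 that is dominated by $g$. By F2,
$$p^2R_u\le R_v.\tag{11}$$

Put $\eta=\epsilon/10$, $P=(M/\eta)^2$ and $m=\lceil\ell^2/\eta\rceil$. For an integer $j$, let $r=2^j$ and consider the class $T_j=\{v:r/2<R_v\le r\}$.

Delete the nodes with $R_u>rP$. For $v\in T_j$, (11) shows that the paths through deleted nodes have total weight at most $\eta$. Discard these paths and rescale the others. In the remaining network, $v$ is then connected to node 1 with effective resistance at most $R_v/(1-\eta)^2$.

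Work in the component of node 1. Let $B$ consist of its nodes with $R_u\le r/P$, and let these nodes use their rough estimates. Property ii), with $C=T_j$, gives $m\ell$ floods for which
$$\|F_v\|^2\le\frac{R_v+\ell^2r/m}{(1-\eta)^2}\le\frac{1+2\eta}{(1-\eta)^2}R_v .$$
Each rough estimate in $B$ has a flow of squared norm at most $M^2r/(2P)\le\eta^2R_v$. The complete flow of $\hat x_v$ therefore has squared norm at most
$$\Big(\frac{1+\eta}{1-\eta}+\eta\Big)^2R_v\le(1+\epsilon)R_v.$$

Only nodes with $r/P<R_u\le rP$ broadcast in the floods for $T_j$, and these floods use nothing from other classes. Classes whose indices agree modulo $Q=\lceil2\log_2P\rceil$ have disjoint sets of broadcasting nodes, so they can share their floods. The total is $1+Qm\ell$ floods. The covariance bounds follow from (3) and (4). ∎

The layers above are chosen with knowledge of the whole network. For an additive guarantee, they can be chosen by local coin tosses.

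Put $H=\ell+1$, $B_H=\mathcal V$ and $B_0=\{1\}$. For $k=H,\dots,2$, let $B_{k-1}$ contain node 1 and each other node of $B_k$ independently with probability $1/2$. Each node also draws one of $m$ colors uniformly and independently.

**Theorem 2.** This randomized algorithm uses at most $m(\ell+1)$ floods. Averaged over the coin tosses and the noise, the MSE matrix of every node $v$ is at most
$$\Big(R_v+\frac{(\ell+1)^2}{m}\max_iR_i\Big)I.$$

*Proof:* Put $r=\max_iR_i$ and $S_k=\sum_{u\in D_k}\mu_k(u)\iota_u$. We show that $\mathbb E S_k\le r/m$.

Condition on $B_k,\dots,B_H$ and on the colors outside $B_k$. This fixes $\mu_k$. Suppose that $k\ge2$ and $u\in D_k$. List the other nodes of $B_k$ in the order in which an independent walk from $u$ first visits them. Each lies in $B_{k-1}$ independently with probability at least $1/2$. On average, at most one of them precedes the first member of $B_{k-1}$, and each has the color of $u$ with probability $1/m$. By F1, $\mathbb ES_k\le r/m$.

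For $k=1$, averaging over the colors gives $\mathbb ES_1\le(r/m)\,\mathbb E|D_1|\le r/m$, because $\mathbb E|D_1|=(M-1)2^{-\ell}$.

By the Cauchy–Schwarz inequality, the squared sum in (10) is at most $H\sum_kS_k$. Its expectation is at most $H^2r/m$. ∎

For this variant, the set-up consists of one potential per flood. With $\phi=0$ on $B$, that potential is the limit of the local iteration
$$\phi_i\leftarrow\frac{\mathbf 1\{i\in A\}+\sum_jw_{ij}\phi_j}{\sum_jw_{ij}},\qquad i\notin B.$$
Its iteration matrix is nonnegative with spectral radius below one, so it converges under totally asynchronous updating [18].

We now turn to residual correction, which removes the factor $\kappa$ from the error and controls the joint covariance. The next lemma constructs one level. It is proved in the Appendix.

**Lemma 4.** Let $C\subseteq\mathcal V\setminus\{1\}$ be nonempty, let $0<\delta<1$, and put $s=\lceil704\,\delta^{-2}\ln(8M)\rceil$. There is a set $C'\subseteq\mathcal V\setminus\{1\}$ with $|C'|\le\frac34|C|$ for which the following holds. With $A=C\setminus C'$ and $B=C'\cup\{1\}$, each $u\in A$ has a number $d_u>0$ and $s$ paths from $u$ that end at their first node in $B$. Let $\tilde h_u$ be the empirical law of their endpoints. For $b$ supported on $A$, put $a^2=\sum_{u\in A}b(u)^2/d_u$. Then:

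Property iii): Every node outside $B$ lies on at most $256\,s\ell$ paths.

Property iv): $\frac23a^2\le b^TG_Bb\le2a^2$.

Property v): $\big\|\sum_{u\in A}b(u)(\tilde h_u-h_u^B)\big\|_G\le\delta a$.

**Theorem 3.** On every connected network, the residual correction algorithm can be set up so that every node makes
$$O\big(\sqrt\kappa\,\log^4M\,\log(\kappa M/\epsilon)\big)$$
broadcasts, and the vector $\hat x$ of all estimates is unbiased with
$$\operatorname{Cov}\hat x\preceq(1+\epsilon)J^{-1}.$$

*Proof:* Apply Lemma 4 repeatedly, starting from $C_0=\mathcal V\setminus\{1\}$, with $\delta=1/(4\sqrt{3\ell})$. There are $H\le3\ell$ levels, and $s=O(\ell^2)$.

At each level, a path endpoint only receives in the forward pass and broadcasts once in the backward pass. By property iii), every other node makes $O(s\ell)$ broadcasts. One application of $Z$ thus costs $O(\ell^4)$ broadcasts per node.

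We next compare $Z$ with $G$. Fix $b$, and let $b_k$ be given by (6). With $B=C_{k+1}\cup\{1\}$, put
$$a_k^2=\sum_{u\in A_k}\frac{b_k(u)^2}{d_{k,u}},\qquad\gamma_k^2=b_k^TG_Bb_k,\qquad b_k'=\sum_ub_k(u)h_u^B.$$
Fact F3 gives $\|b_k\|_G^2=\gamma_k^2+\|b_k'\|_G^2$, and property v) gives $\|b_{k+1}-b_k'\|_G\le\delta a_k$. Hence
$$\big(\gamma_0^2+\dots+\gamma_{k-1}^2+\|b_k\|_G^2\big)^{1/2}$$
changes by at most $\delta a_k$ when $k$ increases by one. Summing over the levels,
$$\Big|\,\|b\|_G-\Big(\sum_k\gamma_k^2\Big)^{1/2}\Big|\le\delta\sum_ka_k\le\frac14\Big(\sum_ka_k^2\Big)^{1/2}.$$
By (8), $\sum_ka_k^2=b^TZb$. Since $\sqrt{2/3}-\frac14>\frac12$ and $\sqrt2+\frac14<\sqrt3$, property iv) yields
$$\tfrac13G\preceq Z\preceq4G.$$
By (3), the spectrum of $(Z\otimes I)J$ lies in $[1/3,4\kappa]$.

Let $x^*$ be the maximum likelihood estimate, which has covariance $J^{-1}$. After $t$ Chebyshev steps for this interval [19],
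$$\hat x^{(t)}-x^*=T_t(\hat x^{(0)}-x^*),\qquad\|J^{1/2}T_tJ^{-1/2}\|\le2e^{-2t/\sqrt{12\kappa}},$$
where $T_t$ is a fixed matrix.

The ends of each link are joined in the maximum-weight spanning tree by fewer than $M$ links of at least the same weight. The Cauchy–Schwarz inequality gives $L\preceq M^3L_{\rm tree}$. Therefore
$$\operatorname{Cov}\hat x^{(0)}\preceq L_{\rm tree}^{-1}\otimes I\preceq\kappa M^3J^{-1}.$$
Every iterate is linear and unbiased, so its difference from $x^*$ is uncorrelated with $x^*$. Applying this at times $0$ and $t$ gives
$$\operatorname{Cov}\hat x^{(t)}\preceq\big(1+4\kappa M^3e^{-4t/\sqrt{12\kappa}}\big)J^{-1}.$$
It suffices to take $t=O(\sqrt\kappa\log(\kappa M/\epsilon))$. ∎

Because Theorem 3 is a matrix inequality, every linear function of the clock parameters is estimated within $1+\epsilon$ of its CRB. This includes the relative error between neighbors that are far from the reference.

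## V. Lower Bounds

Both examples in this section have $\kappa=1$, so that $\mathrm{CRB}_i=R_iI$. The first shows that the number of floods in Theorem 1 must grow with the network.

**Theorem 4.** For every $K\ge1$ there are arbitrarily large networks with equal links on which every $K$-flood algorithm has a node $v$ with
$$\operatorname{Cov}\hat x_v\succeq\frac{M^{1/(3K^2)}}{162K^8}\,\mathrm{CRB}_v.$$
Consequently, attaining a fixed factor of the CRB on all networks with at most $M$ nodes requires $K=\Omega(\sqrt{\log M/\log\log M})$.

*Proof:* Put $H=3K^2$ and $q=H^2K^2$, and take any $n\ge q$. Start from the complete $n$-ary tree of depth $H$ rooted at node 1, and join all siblings. Give every link unit weight. Each parent forms a clique with its children. Hence $M\le(n+1)^H$, and every node of depth $H$ has $R_v=2H/(n+1)$.

Fix an algorithm. *Trace* an estimate by choosing one of its inputs with the probabilities given by its weights, and continuing until node 1 is reached. The flood index never increases along a trace. It strictly decreases between two visits to the same node. The flow of the estimate is the expected net flow of its trace.

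*Choice of the node.* We choose $u_0=1,u_1,\dots,u_H$, each a child of the preceding one. Divide the levels $1,\dots,H$ into $K$ consecutive blocks of length $3K$. If level $j$ is in block $k$, let $S_j$ consist of the first $q$ children of $u_{j-1}$ in the order of flood $k$, with non-participants placed last.

A trace that goes strictly below a child must return to that child in an earlier flood. It therefore goes strictly below at most $K$ children of $u_{j-1}$. The node $u_{j-1}$ has at most $K$ estimates. By averaging, we can choose $u_j\in S_j$ so that, from each estimate of $u_{j-1}$, the trace goes strictly below $u_j$ with probability at most $K^2/q$.

Call the $Hq$ links between $u_{j-1}$ and $S_j$, $1\le j\le H$, *special*. Trace the output of $u_H$.

*Upward steps.* Let $t_k$ be the flood index at the first visit to $u_{3Kk}$. Then $1\le t_1\le\dots\le t_K\le K$. Take the least $k$ with $t_k\le k$. Either $k=1=t_1$, or $t_{k-1}=t_k=k$. In both cases the trace stays in flood $k$ from its first visit to $u_{3Kk}$ until it first reaches $u_{3K(k-1)}$.

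For each level $j$ in this block, the trace first reaches $u_{j-1}$ from a child that acts no later than $u_j$ in flood $k$. That child lies in $S_j$. Every trace thus makes at least $3K$ upward steps on special links.

*Downward steps.* Call a trace *good* if, for each $j$, it never goes strictly below $u_j$ after visiting $u_{j-1}$. A trace fails to be good with probability at most $HK^2/q$.

A downward special step from $u_{j-1}$ starts an excursion that returns to $u_{j-1}$ in an earlier flood. On a good trace, no other downward special step occurs during that excursion. A good trace therefore has at most $K$ such steps. Any trace has at most $KH$, since it visits each node at most $K$ times.

The net upward flow on the special links is consequently at least
$$3K-K-KH\cdot HK^2/q=K.$$
By the Cauchy–Schwarz inequality, the flow has squared norm at least $K^2/(Hq)=H^{-3}$. Its ratio to $R_{u_H}$ is at least
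$$\frac{n+1}{2H^4}=\frac{n+1}{162K^8}.$$
This proves the first claim. To exceed a fixed factor, it suffices to take $n$ of order $K^8$, which gives $\log M$ of order $K^2\log(2K)$. The second claim follows. ∎

The second example concerns the BP algorithm of [1], applied to model (1). When $\kappa=1$, the message from $j\ne1$ to $i$ at iteration $l$ has scalar precision
$$p^{(l)}_{j\to i}=\Big(w_{ij}^{-1}+\big(\textstyle\sum_{k\ne i}p^{(l-1)}_{k\to j}\big)^{-1}\Big)^{-1}.$$
Its mean is $y_{ij}$ plus the precision-weighted average of the means of the messages in the sum. All precisions start at zero. From iteration 1 onward, the reference sends mean $y_{i1}$ with precision $w_{1i}$. The estimate of a node is the precision-weighted average of all its incoming means.

**Theorem 5.** Let $\lambda\ge1$ and $M\ge64\lambda+6$. There is a network with $M$ nodes containing a node $b$ whose synchronous BP estimate, whenever it is defined, satisfies
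$$\operatorname{Cov}\hat x_b\succeq\lambda\,\mathrm{CRB}_b\qquad\text{at every iteration }l\le\frac{(M-7)^2}{256\lambda}.$$

*Proof:* Put $n=M-5$ and $t=4\lambda$. Take a clique of $n$ nodes with unit weights. Join node 1 to a clique node $a$ by a unit link. Join node 1 to another clique node $b$ by a path of five links, each of weight $5t$. Then $R_b\le1/t$.

The precisions are nondecreasing in $l$. Every directed clique link is the last link of a non-backtracking walk of at most four unit links from node 1. Hence all clique precisions lie in $[1/4,1]$ from iteration 4 onward. The message from the five-link path to $b$ has precision zero before iteration 5, and at most $t$ afterwards.

Trace the estimate of $b$, choosing inputs in proportion to their precisions. The first step enters the path with probability at most $4t/(n-1)$. To enter it for the first time at a given later step, the trace must choose a message sent by $b$ and then the message from the path. This has probability at most
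$$\frac4{n-2}\cdot\frac{4t}{n-2}.$$
The probability of ever entering the path is thus at most
$$\frac{4t}{n-1}+\frac{16tl}{(n-2)^2}\le\frac12 .$$
Every other trace ends through the link $\{a,1\}$. The flow on this link is at least $1/2$, so $\operatorname{Cov}\hat x_b\succeq\frac14I\succeq\lambda R_bI$. ∎

## VI. Conclusions

In the linearized model with bounded timetable mismatch, every connected static network can be synchronized within $1+\epsilon$ of the CRB matrix with polylogarithmically many broadcasts per node, after a data-independent set-up. With a common timetable, weighted averaging alone attains this accuracy at each node. The worst-case number of floods needed for a constant factor lies between two powers of $\log M$, whereas synchronous BP can need quadratically many iterations.

The bounds concern transmissions of real vectors, not latency, and their constants are large. We have not bounded the cost of the set-up. The exact power of $\log M$ for flooding remains open, as does the question of whether signed algorithms can manage with a bounded number of broadcasts per node.

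## Appendix: Proof of Lemma 4

We use the rectangular matrix Bernstein inequality [20, Theorem 1.6]. Let $X_i$ be independent, zero-mean $n_1\times n_2$ random matrices with $\|X_i\|\le\beta$. Suppose that $\sum_i\mathbb EX_iX_i^T$ and $\sum_i\mathbb EX_i^TX_i$ both have norm at most $\nu$. Then
$$\Pr\Big(\Big\|\sum_iX_i\Big\|\ge t\Big)\le(n_1+n_2)\exp\Big(-\frac{t^2/2}{\nu+\beta t/3}\Big).\tag{12}$$

*Step 1: Removing congestion.* By property i), choose $A_0\subseteq C$ with $|A_0|\ge|C|/2$ that is sparse relative to $B^0=\{1\}\cup(C\setminus A_0)$.

For a set $X$, the *load* of a node $v$ is
$$\sum_{u\in A_0}\Pr\nolimits_u(\text{visit }v\text{ before }B^0\cup X).$$
A visit at time zero counts, and nodes of $B^0\cup X$ have load zero. Call a node *heavy* if its load exceeds $64\ell$. Loads do not increase when $X$ grows.

Start with $X=\emptyset$ and put $\sigma=|C|/(16\ell)$. Let $Y$ be the current set of heavy nodes. If $|Y|\le\sigma$, add all of $Y$ to $X$ and stop. Otherwise add each node of $Y$ independently with probability $p=\sigma/|Y|$.

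The expected number of added nodes is $\sigma$. On average, a walk visits at most $1/p$ distinct nodes of $Y$ before it meets an added one. The expected total load on $Y$ is therefore at most $|C|/p=16\ell|Y|$.

Divide these two random quantities by $\sigma$ and $16\ell|Y|$, respectively. Their sum then has expectation at most 2. Some outcome thus adds at most $2\sigma$ nodes and leaves total load at most $32\ell|Y|$ on $Y$. For this outcome, at most $|Y|/2$ nodes remain heavy.

After at most $\ell$ repetitions, no heavy node remains and $|X|\le|C|/8$.

*Step 2: Choosing $A$.* Reduce the network to $U=C\cup X\cup\{1\}$, with conductances $c_{uv}$ and degrees $d_u$. Put $A_1=A_0\setminus X$.

Every $A\subseteq A_1$ is sparse relative to $U\setminus A$, so $\sum_{v\in A}c_{uv}\le d_u/2$ for $u\in A$, where $c_{uu}=0$. Let $D=\operatorname{diag}(d_u)_{u\in A}$ and $c_A=(c_{uv})_{u,v\in A}$. By F4, the block of $G_{U\setminus A}$ on $A$ is
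$$\Gamma_A=(D-c_A)^{-1}=\sum_{k\ge0}(D^{-1}c_A)^kD^{-1}.$$
Consequently,
$$\tfrac23D^{-1}\preceq\Gamma_A\preceq2D^{-1},\qquad\sum_{u\in A}d_u\Gamma_A(u,v)\le2,\qquad0\le\Gamma_A(u,v)\le\Gamma_{A_1}(u,v).\tag{13}$$

Define
$$\tau_v=\sum_{v'\in U}c_{vv'}\|\mathbf 1_v-\mathbf 1_{v'}\|_G^2,\qquad\rho_u=d_u\sum_{v\in A_1}\Gamma_{A_1}(u,v)\tau_v.$$
On $U\setminus\{1\}$, the matrix $G$ is the inverse of the grounded reduced Laplacian. Taking the trace of their product gives
$$\sum_{v\in U}\tau_v=2(|U|-1)\le\tfrac94|C|.$$
By (13), $\sum_{u\in A_1}\rho_u\le\frac92|C|$. Hence at most $|C|/8$ nodes of $A_1$ have $\rho_u>36$.

Put $A=\{u\in A_1:\rho_u\le36\}$, $B=U\setminus A$ and $C'=B\setminus\{1\}$. Then $A=C\setminus C'$ and
$$|C'|\le\big(\tfrac12+\tfrac18+\tfrac18\big)|C|=\tfrac34|C|.$$
Property iv) follows from (13).

*Step 3: Variance of the endpoints.* Write $h_u=h_u^B$. For a function $z$ on $\mathcal V$, define on $U$
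$$\bar z_u=h_u^Tz,\qquad V_u=\sum_{b\in B}h_u(b)z_b^2-\bar z_u^2.$$
The function $V$ vanishes on $B$. Both $\bar z$ and the first term of $V$ are harmonic on $A$ in the reduced network. The reduced Laplacian of $V$ at $v\in A$ is therefore $\sum_{v'}c_{vv'}(\bar z_v-\bar z_{v'})^2$. Hence
$$V_u=\sum_{v\in A}\Gamma_A(u,v)\sum_{v'\in U}c_{vv'}(\bar z_v-\bar z_{v'})^2,\qquad u\in A.\tag{14}$$

For $u\in A$ and $b\in B$, put
$$\xi_{ub}=\sqrt{d_u}\,G^{1/2}(\mathbf 1_b-h_u).$$
These vectors have mean zero when $b$ has law $h_u$.

Take a unit vector $\zeta$ and put $z=G^{1/2}\zeta$. Then $\sum_bh_u(b)(\zeta^T\xi_{ub})^2=d_uV_u$. The function $z$ has energy at most one. Since $\bar z$ minimizes the reduced energy among functions that agree with $z$ on $B$, its reduced energy is also at most one. By (13) and (14),
$$\sum_{u\in A}\sum_{b\in B}h_u(b)\,\xi_{ub}\xi_{ub}^T\preceq4I.\tag{15}$$

Next let $\zeta$ run through an orthonormal basis. The terms $(\bar z_v-\bar z_{v'})^2$ sum to $\|h_v-h_{v'}\|_G^2$. By F3, this is at most $\|\mathbf 1_v-\mathbf 1_{v'}\|_G^2$. Equations (13) and (14) now give
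$$\sum_{b\in B}h_u(b)\|\xi_{ub}\|^2\le\rho_u\le36.\tag{16}$$

*Step 4: Sampling the paths.* Call an endpoint $b$ *admissible* for $u$ if $\|\xi_{ub}\|\le48/\delta$. By (16), the probability $p_u$ of an inadmissible endpoint is at most $\delta^2/64$.

From each $u\in A$, draw $s$ walks in the original network, each stopped at $B$ and conditioned to end at an admissible node. Draw all the walks independently. Erase their loops to obtain the paths.

Conditioning at most doubles the probability of any event. By Step 1, the expected number of walks that visit a given node outside $B$ is at most $128s\ell$. The Chernoff bound shows that this number exceeds $256s\ell$ with probability at most $e^{-128s\ell/3}\le1/(8M)$. Property iii) thus fails with probability at most $1/8$.

Let $\Delta$ be the matrix whose row $u$ is the average of $\xi_{ub}^T$ over the $s$ sampled endpoints. Property v) is the statement $\|\Delta\|\le\delta$.

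Row $u$ of $\mathbb E\Delta$ is the transpose of
$$\bar\xi_u=-\frac1{1-p_u}\sum_{b\text{ inadmissible}}h_u(b)\xi_{ub}.$$
The Cauchy–Schwarz inequality and (15) give
$$\|\mathbb E\Delta\|^2\le4\max_u\frac{p_u}{(1-p_u)^2}\le\frac{\delta^2}4.$$

The matrix $\Delta-\mathbb E\Delta$ is a sum of independent zero-mean matrices $s^{-1}\mathbf 1_u(\xi_{ub}-\bar\xi_u)^T$, one for each walk. Each has norm at most $96/(\delta s)$. By (16) and (15), the two variance sums in (12) have norms at most $72/s$ and $8/s$. Therefore
$$\Pr\big(\|\Delta-\mathbb E\Delta\|\ge\delta/2\big)\le2Me^{-\delta^2s/704}\le\tfrac14 .$$
With positive probability, properties iii) and v) hold together. ∎
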